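\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb,bm,geometry,enumerate,appendix}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\be}{\bm e}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}
\newcommand{\bB}{\bm B}
\newcommand{\bG}{\bm G}
\newcommand{\bI}{\bm I}
\newcommand{\bW}{\bm W}
\newcommand{\bZ}{\bm Z}
\newcommand{\bbeta}{\bm \beta}
\newcommand{\bgamma}{\bm \gamma}
\newcommand{\bepsilon}{\bm \epsilon}
\newcommand{\bSigma}{\bm \varSigma}
\newcommand{\bGamma}{\bm \varGamma}
\newcommand{\bPsi}{\bm \varPsi}
\newcommand{\bXi}{\bm \varXi}
\newcommand{\cT}{\mathcal{T}}
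\newcommand{\cF}{\mathcal{F}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Nonparametric variable selection for unit-root data\\ without a curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a response that is an unknown function of $s$ out of $N$ unit-root series, observed with contemporaneously endogenous sub-Gaussian noise over $T$ periods. The function need only be the sum of a Lipschitz function and a bounded function. For Gaussian random walks with an unknown, well-conditioned covariance matrix and $T \geq (s^2+\log^4 T)\log(NT)$, we show that a stepwise search, whose cost is linear in $N$, finds the $s$ series with high probability. The condition is that the mean squared marginal effect of each of them on the two-step forecast exceeds a multiple of $\sqrt{\log(NT)/T}$. This multiple does not depend on $s$, and the threshold is minimax optimal up to a constant when $3 \leq s \leq N/2$ and $N \geq T$. Serial dependence is what makes this possible: if the regressors keep their marginal distributions but are independent over time, no selector is uniformly consistent even for $s=5$. For Lipschitz functions and marginal effects smoothed over a longer horizon, we obtain a slower polynomial threshold that allows linear-process increments with sub-exponential shocks and arbitrarily dependent sub-exponential errors.\\

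\textit{JEL-Codes}: C14, C32, C55
\end{abstract}

\section{Introduction}

A researcher who holds a large panel of trending series often wants to know which of them drive a given target. When the long-run relation is linear, this can be studied with penalized least squares, even if the number of candidates $N$ far exceeds the sample size $T$. Economic theory rarely guarantees linearity, however, and a linear method can overlook a series whose effect changes sign or operates through an interaction. In this paper we ask whether the $s$ relevant series can be found when the form of the relation is unknown. For Gaussian random walks we show that they can, and we determine up to a constant how strong their effects must be.

The linear theory rests on a restricted eigenvalue condition (REC). \citet{Smeekes2021} bound the eigenvalues of the gram matrix of integrated regressors in moderate dimensions. \citet{Wijler2022} verifies an REC for Gaussian random walks when $N$ may grow exponentially, and deduces the consistency of the lasso in a cointegrating regression. \citet{Mei2024} independently obtain a sharper bound and allow for dependent, non-Gaussian innovations and regressors of mixed persistence. Later work treats inference \citep{Gao2024}, the detection of sparse cointegration \citep{Gonzalo2025} and folded concave penalties \citep{Chen2026}. In each of these papers the regression function is linear.

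The theory of nonlinear cointegration, on the other hand, is low-dimensional. \citet{Park2001} study parametric models, \citet{Karlsen2007} and \citet{Wang2009} develop kernel estimation with a recurrent regressor, and \citet{Dong2016} accommodate several regressors through a single index. A known obstacle to going further is transience \citep[see][]{Tjostheim2020}: a random walk in three or more dimensions visits a bounded set only finitely often, so that local averages do not accumulate observations. The results for independent data are not encouraging either. Nonparametric variable selection is feasible when few variables are relevant \citep{Lafferty2008}, but \citet{Comminges2012} show that, over their smoothness classes, it requires a sample size that is exponential in $s$.

We show that neither obstacle prevents variable selection on integrated data. We keep the regressors of \citet{Wijler2022} and replace his linear function by any Lipschitz function of $s$ series, to which any bounded function of the same series may be added. Once $s$ exceeds a multiple of $\log T$, a wrong set of series fits the sample as well as the right one, so no REC is available. In its place we construct a matrix that estimates the gram matrix of the marginal effects, although the marginal effects themselves are never estimated. A stepwise search on this matrix selects exactly the relevant series when their mean squared marginal effects exceed a multiple of $\sqrt{\log(NT)/T}$, and for $3\leq s\leq N/2$ and $N\geq T$ no method improves on this order. In particular, if $s \geq \log^2T$ series contribute comparable shares to a total effect of order one, the required sample size is of order $s^2\log N$. To our knowledge, this is the first variable selection guarantee for a fully nonparametric cointegrating regression with more regressors than observations.

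The idea is that, given the present position of a random walk, its past and its future are independent and have nearly the same local distribution. Every date therefore supplies two independent experiments around the same point, and the product of their outcomes is nearly unbiased for a squared marginal effect. The closest precedent is in learning theory, where \citet{Bshouty2005} use correlated pairs from a random walk on the hypercube to estimate the Fourier weights of a Boolean function. Their walk is stationary and has a known law. Ours is non-stationary, has an unknown covariance matrix and is correlated with the errors. Several of our tools also have earlier sources. Averaged products of derivatives were proposed as measures of relevance by \citet{Samarov1993}, and our local averaging of the response is a form of pre-averaging \citep{Jacod2009}. Our concentration inequality combines the forward and backward martingales of \citet{Lyons1988} with a square-root argument in the style of \citet{delaPena1994}. The selection criterion has the form used in trace pursuit \citep{Yu2016}, and its analysis adapts the forward-backward argument of \citet{Zhang2011}.

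Section \ref{sec:gram} introduces the model and the substitute for the REC. Section \ref{sec:selection} contains the selection theorem and the lower bounds, Section \ref{sec:robust} relaxes the distributional assumptions, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

We use the following notation. The Euclidean and spectral norms are $\norm{\cdot}$, the Frobenius norm is $\norm{\cdot}_F$, and $\norm{\cdot}_\infty$ is the maximum norm of a vector or the maximum absolute row sum of a matrix. The sub-Gaussian and sub-exponential norms are $\norm{\cdot}_{\psi_2}$ and $\norm{\cdot}_{\psi_1}$. For an index set $A$, $\bx_A$ is a sub-vector and $\bSigma_A$ a principal sub-matrix, and $\bSigma_A^{-1}$ is padded with zeros where needed. The symmetric difference of two sets is denoted by $\triangle$. Unless stated otherwise, $c,C,C_1,\ldots$ are positive constants that depend only on the eigenvalue bounds in Assumption \ref{ass:x}, and $c$ and $C$ may change between occurrences.

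\section{A gram matrix for nonlinear functions of integrated time series}\label{sec:gram}

We observe, for $t=1,\ldots,T$,
\begin{equation}\label{eq:model}
y_t = f(\bx_t) + u_t, \qquad \bx_t = \bx_{t-1} + \bepsilon_t \in \mathbb{R}^N, \qquad \bx_0 = \bm 0.
\end{equation}
The function $f$ is non-random and may vary with $T$. The set of coordinates on which it depends is $S$, and $s = \abs{S}$.

\begin{assumption}\label{ass:x}
The $\bepsilon_t$ are i.i.d.\ $\mathcal{N}(\bm 0,\bSigma)$, and the eigenvalues of $\bSigma$ lie in $[c_\sigma,C_\sigma] \subset (0,\infty)$.
\end{assumption}

\begin{assumption}\label{ass:y}
(a) $f = f_1+f_2$, where $f_1$ is $L$-Lipschitz in the Euclidean norm and $f_2$ is measurable with $\abs{f_2} \leq M$.
(b) $u_t = \bgamma'\bepsilon_t + \eta(\bx_t,U_t)$, where $\bgamma'\bSigma\bgamma \leq \sigma^2$, the $U_t$ are i.i.d.\ and independent of the regressors, and $\E e^{\alpha\eta(\bx,U_t)} \leq e^{\alpha^2\sigma^2/2}$ for all $\bx$ and all real $\alpha$.
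\end{assumption}

\begin{remark}
No additive or index structure is imposed on $f$, and it may be discontinuous. Neither $\bSigma$, its inverse nor $\bgamma$ needs to be known or sparse, and the error variance may depend on all $N$ series. A linear $f$ with a Gaussian $\eta$ gives the model of \citet{Wijler2022}.
\end{remark}

An REC asserts that different sparse models have different fitted values. For Lipschitz functions this is false.

\begin{proposition}\label{prop:noREC}
Let Assumption \ref{ass:x} hold and fix two sets $S,S'$ of size $s$. With probability at least $1-T^2e^{-s/11}$, for every $L$-Lipschitz function $f$ of $\bx_S$ there is a $2L\sqrt{C_\sigma/c_\sigma}$-Lipschitz function $g$ of $\bx_{S'}$ with $g(\bx_t) = f(\bx_t)$ for $t=1,\ldots,T$.
\end{proposition}

The function $g$ is tailored to the realized path, whereas $f$ is fixed before the path is drawn. A selector has to exploit this difference.

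We first define how much a series matters. Let $P_vf(\bx) = \E f(\bx+\sqrt v\,\bepsilon_1)$, so that $P_rf(\bx_t)$ is the optimal forecast of $y_{t+r}$ at time $t$. Fix an integer horizon $1 \leq h \leq T/16$ and define
\begin{equation}\label{eq:theta}
m(\bx) = \frac1h\sum_{r=h+1}^{2h}P_rf(\bx), \qquad \theta_j = \frac1T\sum_{t=1}^T\left(\frac{\partial m}{\partial x_j}(\bx_t)\right)^2 .
\end{equation}
The function $m$ is smooth even when $f$ is not. We call $\theta_j$ the \textit{relevance} of series $j$. In the leading case $h=1$, it is the mean squared marginal effect of that series on the two-step forecast. It vanishes for $j \notin S$ and equals $\beta_j^2$ if $f(\bx) = \bbeta'\bx$. If $f(\bx) = \cos(\bbeta'\bx)$ with $\norm{\bbeta}=1$ and $h=1$, it equals $\beta_j^2e^{-2\bbeta'\bSigma\bbeta}(1/2+o_p(1))$. In general $\theta_j$ is random, because a series may matter only in a region that the walk does not reach.

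For integers $t$ in $\cT = \{t : \sqrt{hT} \leq t \leq T-2h\}$, let
\begin{equation*}
\ba_t = \frac{\bx_{t+h}-\bx_t}{\sqrt h}, \qquad
\bb_t = \frac{(1-h/t)\bx_t - \bx_{t-h}}{\sqrt h}, \qquad
d_t = \frac{1}{h^{3/2}}\sum_{r=h+1}^{2h}(y_{t+r}-y_{t-r}),
\end{equation*}
and define
\begin{equation}\label{eq:G}
\hat\bG = \frac1{2T}\sum_{t\in\cT}d_t^2\,\ba_t\bb_t', \qquad \hat\bSigma = \frac1T\sum_{t\in\cT}\ba_t\ba_t'.
\end{equation}
For $h=1$, the matrix $\hat\bG$ is essentially the first autocovariance of the differenced regressors, weighted by $(y_{t+2}-y_{t-2})^2/2$. The responses dated $t-h,\ldots,t+h$ are left out of $d_t$ to guard against endogeneity.

Our results are expressed in terms of
\begin{equation*}
n = \frac Th, \qquad \ell = \log(NT), \qquad \nu = \sqrt{\frac{\ell}{n}}, \qquad V = L^2+\frac{M^2}{h}+\frac{\sigma^2}{h^2},
\end{equation*}
where we take $V>0$. The upper bounds use the growth condition
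\begin{equation}\label{eq:growth}
\nu\max(s,\log^2T) \leq 1.
\end{equation}
Let $\bB = T^{-1/2}(\nabla m(\bx_1),\ldots,\nabla m(\bx_T))$. Then $\bB\bB'$ is the gram matrix of the marginal effects, and its diagonal is $(\theta_1,\ldots,\theta_N)$.

\begin{theorem}\label{thm:gram}
Let Assumptions \ref{ass:x} and \ref{ass:y} and condition \eqref{eq:growth} hold. There are a decomposition $\hat\bG = \bSigma\bB\bB_-'\bSigma+\bXi$ and an event $\mathcal{E}$ with $\Prob(\mathcal{E}) \geq 1-C/T$ such that:
\begin{enumerate}[(i)]
\item on $\mathcal{E}$, $\norm{\bB}_F^2 \leq CV$, $\norm{\bB_--\bB}_F^2 \leq CV\nu$ and $\max_{t \in \cT} d_t^2 \leq CV\log T$;
\item for every non-random $(N\times N)$ matrix $\bW$ and every $z\geq1$,
\begin{equation*}
\Prob\left(\mathcal{E}\cap\left\{\abs{\tr(\bW'\bXi)} > CV\norm{\bW}_F\left(\sqrt{\frac zn}+\frac{z\log T}{n}\right)\right\}\right) \leq 2e^{-z}.
\end{equation*}
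\end{enumerate}
\end{theorem}

The bound in (ii) has the parametric order $n^{-1/2}$ and does not involve $s$. Its proof never requires the walk to return to an earlier position, which is why transience does no harm.

\section{Variable selection on nonlinearly cointegrated data}\label{sec:selection}

For a set $A$ and a penalty $\lambda>0$, define
\begin{equation}\label{eq:criterion}
Q(A) = \tr\left(\hat\bSigma_A^{-1}\hat\bG_A\right), \qquad Q_\lambda(A) = Q(A)-\lambda\abs{A},
\end{equation}
with $Q(\emptyset)=0$ and $Q(A) = -\infty$ if $\hat\bSigma_A$ is singular. The \textit{stepwise search} starts from $A=\emptyset$. As long as adding or deleting a single series increases $Q_\lambda$ by at least $\lambda/2$, it makes any such move. We denote the final set by $\hat S$. The following theorem is our main result.

\begin{theorem}\label{thm:selection}
Let Assumptions \ref{ass:x} and \ref{ass:y} and condition \eqref{eq:growth} hold. With probability at least $1-C/T$, the following statements hold for every $\lambda \geq C_1V\nu$.
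\begin{enumerate}[(i)]
\item The search makes at most $1/\nu$ moves and uses $O(NT^{3/2})$ arithmetic operations.
\item $\displaystyle \sum_{j\notin\hat S}\theta_j+\lambda|\hat S| \leq C\sum_{j=1}^N\min(\theta_j,\lambda)$.
\item If $\min_{j\in S}\theta_j \geq C_2\lambda$, then $\hat S = S$.
\end{enumerate}
\end{theorem}

Part (ii) needs no lower bound on the relevances. Its left-hand side adds the omitted relevance to the cost of the selected model, and the sum on its right-hand side is the smallest value that any set achieves. Part (iii) gives exact selection. Since $\sum_j\theta_j \leq CV$, its hypothesis already forces $s$ to be at most of order $1/\nu$, so the restriction on $s$ in \eqref{eq:growth} costs nothing in order of magnitude. The unknown constants can be avoided by a slightly larger penalty.

\begin{corollary}\label{cor:consistency}
Let Assumptions \ref{ass:x} and \ref{ass:y} hold with $c_\sigma,C_\sigma,L,M,\sigma$ and $h$ fixed. Suppose that $(s^2+\log^4T)\ell/T\to0$, that $\lambda\sqrt{T/\ell}\to\infty$, and that $\min_{j\in S}\theta_j/\lambda\to\infty$ in probability. Then $\Prob(\hat S=S)\to1$.
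\end{corollary}

Hence $s$ may grow as a power of $T$ while $\log N$ grows as another power of $T$.

\begin{remark}\label{rem:smooth}
Suppose that $\nabla f$ is $L_2$-Lipschitz with $L_2^2sh \leq V\nu$. The proof shows that Theorem \ref{thm:selection} then also holds with $f$ in place of $m$ in \eqref{eq:theta}. For example, let $f(\bx) = g(\bx/\sqrt T)$, where $g$ and $\nabla g$ are $1$-Lipschitz, and let $\sigma=1$, so that the signal is no larger in order than the noise. With $h=\lceil\sqrt T\rceil$ and under \eqref{eq:growth}, selection is exact once $T^{-1}\sum_t(\partial_jg(\bx_t/\sqrt T))^2 \geq C\ell^{1/2}T^{-1/4}$ for all $j\in S$.
\end{remark}

We next show that the threshold cannot be lowered. A \textit{selector} is any set-valued function $\tilde S$ of the data. It may use $s$, $L$, $\sigma$ and $\bSigma$, and its computing time is unrestricted.

\begin{theorem}\label{thm:lower}
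Let $\bSigma=\bI$, and let the $u_t$ be i.i.d.\ $\mathcal{N}(0,\sigma^2)$ and independent of the regressors. There are absolute constants $c,n_0>0$ with the following property. If $L,\sigma>0$, $N\geq T\geq n_0h$ and $3\leq s\leq N/2$, then for every selector $\tilde S$ there is an $L$-Lipschitz function $f$ of exactly $s$ series such that
\begin{equation*}
\Prob\left(\tilde S\neq S \ \text{ and } \ \min_{j\in S}\theta_j \geq c\min\left\{\frac{L^2}{s},\frac{\sigma^2\nu}{h^2}\right\}\right) \geq \frac12 .
\end{equation*}
\end{theorem}

Under \eqref{eq:growth} we have $L^2/s \geq L^2\nu$. In the range of $(s,N,T)$ common to Theorems \ref{thm:selection} and \ref{thm:lower}, the two bounds therefore match in two cases. For fixed $L,M,\sigma$ and $h$, the minimax threshold for the smallest relevance is of order $\sqrt{\log N/T}$, whatever the value of $s$. For $M=0$, any $0<L\leq\sigma$ and $h=\lceil\sigma/L\rceil$, both $V$ and $\sigma^2/h^2$ are of order $L^2$, and the threshold is of order
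\begin{equation*}
L^{3/2}\sigma^{1/2}\sqrt{\frac{\log N}{T}} .
\end{equation*}
The second case retains the super-consistency of linear cointegration. If all relevances are of order $L^2/s$, selection succeeds for slopes $L$ as small as a multiple of $\sigma(s^2+\log^4T)\ell/T$.

To isolate the role of serial dependence, we now keep the distribution of each $\bx_t$ and the definition \eqref{eq:theta}, and remove only the dependence between dates.

\begin{theorem}\label{thm:independent}
Let $N\geq10$ and $h=1$. Let $\bx_t\sim\mathcal{N}(\bm 0,t\bI)$ be independent over $t$, and let $y_t=f(\bx_t)$ be observed without error. There are absolute constants $c,T_0>0$ such that, for every $T\geq T_0$ and every selector $\tilde S$, some $1$-Lipschitz function $f$ of five series satisfies $\Prob(\tilde S\neq S \text{ and } \min_{j\in S}\theta_j\geq c) \geq 1/3$.
\end{theorem}

\section{Serially correlated and non-Gaussian data}\label{sec:robust}

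The errors of a cointegrating regression are usually serially correlated, and so are the increments of the regressors. With a longer horizon, the same search tolerates both. It suffices that the regressors stay close to some Gaussian random walk.

\begin{theorem}\label{thm:robust}
Let $\bx_t$ satisfy Assumption \ref{ass:x}, let $f$ be an $L$-Lipschitz function of $s$ coordinates, and let \eqref{eq:growth} hold. Suppose that the search is applied to $\tilde\bx_t$ and $\tilde y_t = f(\tilde\bx_t)+\tilde u_t$, where $\tilde\bx_t$ and $\tilde u_t$ are arbitrary random sequences such that, with probability at least $1-\pi$,
\begin{equation}\label{eq:close}
\max_{t\leq T}\norm{\tilde\bx_t-\bx_t}_\infty\leq D \quad\text{and}\quad \max_{t\leq T}\abs{\tilde u_t}\leq LD .
\end{equation}
If $D^2\log^2T\leq h\nu^3$, the conclusions of Theorem \ref{thm:selection} hold with probability at least $1-\pi-C/T$, with $V=L^2$ and with the relevances \eqref{eq:theta} evaluated along $\tilde\bx_t$.
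\end{theorem}

As in the linear analysis of \citet{Mei2024}, condition \eqref{eq:close} can be verified by a Gaussian coupling.

\begin{corollary}\label{cor:linear}
Let $\tilde\bx_0=\bm0$ and $\tilde\bx_t-\tilde\bx_{t-1} = \sum_{i\geq0}\bPsi_i\bm\xi_{t-i}$, where the entries of the $N$-vectors $\bm\xi_t$ are i.i.d.\ from a fixed sub-exponential law with mean zero and unit variance. Assume that $\sum_i(1+i)\norm{\bPsi_i}_\infty\leq C_\Psi$, and that $\bSigma=\bPsi\bPsi'$, with $\bPsi=\sum_i\bPsi_i$, has eigenvalues in $[c_\sigma,C_\sigma]$. Let $\tilde y_t=f(\tilde\bx_t)+\tilde u_t$, where $f$ is an $L$-Lipschitz function of $s$ series and $\max_t\norm{\tilde u_t}_{\psi_1}\leq C_\Psi L$. If $h=\lceil C_3\ell T^{3/5}\rceil$ and $(s+\log^2T)\ell\leq cT^{1/5}$, then with probability at least $1-C/T$ statements (i)--(iii) of Theorem \ref{thm:selection} hold along $\tilde\bx_t$ for all $\lambda\geq CL^2\ell T^{-1/5}$. Here the constants also depend on $C_\Psi$ and on the law of the shocks.
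\end{corollary}

Only the marginal tails of the errors are restricted in Corollary \ref{cor:linear}. The errors may depend on each other and on all leads and lags of all regressors, and no instruments are needed. We do not claim that the exponent $1/5$ is optimal.

\section{Conclusion}\label{sec:conclusion}

We have shown that the series entering a sparse nonlinear cointegrating relation can be identified without estimating the relation. For Gaussian random walks and functions that are Lipschitz up to a bounded term, a stepwise search attains a selection threshold that does not depend on the number of relevant series. In high dimensions this threshold is optimal as soon as three series are relevant. The persistence of the regressors, which complicates the linear theory, here supplies the information that makes selection possible.

Three questions remain open. We exclude cointegration among the regressors, since the long-run covariance matrix must be well-conditioned. We do not give a data-driven choice of $h$ and $\lambda$. Finally, the threshold is optimal in the worst case over $f$, and it does not adapt to special structure. For example, a fixed integrable function of a single index acts only on a vanishing fraction of the sample, and methods designed for that model remain preferable.

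\begin{appendices}
\section{Proofs}

A probability bound of the form $1-C/T$ is void for bounded $T$. In the lemmas and in the proofs of Theorems \ref{thm:gram}, \ref{thm:selection} and \ref{thm:robust} we may therefore take $T$ large, and then $\nu\leq\log^{-2}T$ is as small as needed. We use standard facts on sub-Gaussian variables, Gaussian concentration and nets, for which see \citet{Vershynin2018}.

\subsection{Lemmas}

Throughout this subsection, Assumptions \ref{ass:x} and \ref{ass:y} and condition \eqref{eq:growth} are in force. Let $\omega_t=(\bepsilon_t,U_t)$, $\cF_t=\sigma(\omega_1,\ldots,\omega_t)$ and $\mathcal{G}_t=\sigma(\bx_t,\omega_{t+1},\ldots,\omega_T)$. We call a random variable \textit{local at $t$} if it is a function of $\bx_t$ and $\omega_{t-2h},\ldots,\omega_{t+2h}$. The variables $\ba_t$, $\bb_t$ and $d_t$ are local at $t$. Note that $t\geq h\sqrt n\geq4h$ for $t\in\cT$.

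\begin{lemma}\label{lem:bernstein}
For $t\in\cT$, let $\zeta_t$ be local at $t$. Suppose that, for constants $v,R>0$, we have $\E(\abs{\zeta_t}^p\mid\bx_t)\leq\frac12p!\,vR^{p-2}$ almost surely for all integers $p\geq2$. Then, for all $z>0$,
\begin{equation*}
\Prob\left(\Big|\frac1T\sum_{t\in\cT}\big(\zeta_t-\E(\zeta_t\mid\bx_t)\big)\Big| > 7\sqrt{\frac{vz}{n}}+\frac{12Rz}{n}\right)\leq2e^{-z}.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $0<\alpha\leq1/(2R)$, and put $F_t=\E(e^{\alpha\zeta_t}\mid\cF_t)$ and $H_t=\E(e^{\alpha\zeta_t}\mid\bx_t)$. Then $F_t$ is a function of $\bx_t$ and $\omega_{t-2h},\ldots,\omega_t$. Let $t_1<\dots<t_q$ be the elements of $\cT$ in one residue class modulo $2h+1$. We claim that
\begin{equation}\label{eq:products}
\E\prod_{i=1}^q\frac{e^{\alpha\zeta_{t_i}}}{F_{t_i}}=1 \qquad\text{and}\qquad \E\prod_{i=1}^q\frac{F_{t_i}}{H_{t_i}}=1 .
\end{equation}
In the first product, the factors with $i<q$ are $\cF_{t_q}$-measurable and the last factor has conditional mean one given $\cF_{t_q}$. The factors can thus be removed from last to first. In the second product, the factors with $i>1$ are $\mathcal{G}_{t_1}$-measurable, because $t_i-2h>t_1$. As the later $\omega_t$ are independent of $\cF_{t_1}$, we have $\E(F_{t_1}\mid\mathcal{G}_{t_1})=\E(F_{t_1}\mid\bx_{t_1})=H_{t_1}$. These factors can thus be removed from first to last, which proves \eqref{eq:products}.

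The residue classes give $4h+2$ products of mean one. Their geometric mean is at most their arithmetic mean, so
\begin{equation*}
\E\exp\left(\frac1{4h+2}\sum_{t\in\cT}(\alpha\zeta_t-\log H_t)\right)\leq1 .
\end{equation*}
Expanding the exponential gives $\log H_t\leq\alpha\E(\zeta_t\mid\bx_t)+\alpha^2v$. By Markov's inequality and $4h+2\leq6h$, the centred average exceeds $\alpha v+6z/(\alpha n)$ with probability at most $e^{-z}$. Take $\alpha=\min\{\sqrt{z/(nv)},1/(2R)\}$, and repeat the argument for $-\zeta_t$.
\end{proof}

\begin{lemma}\label{lem:smoothing}
For all $\bx$ and all $v\in[h/2,2h]$, we have $\norm{f(\bx+\sqrt v\bepsilon_1)-P_vf(\bx)}_{\psi_2}\leq C\sqrt{hV}$ and
\begin{align*}
&\norm{\nabla P_vf(\bx)}\leq C\sqrt V, && \norm{\nabla^2P_vf(\bx)}\leq C\sqrt{V/h},\\
&\abs{\partial_vP_vf(\bx)}\leq C\sqrt{sV/h}, && \norm{\partial_v\nabla P_vf(\bx)}\leq C\sqrt{sV}/h .
\end{align*}
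\end{lemma}

\begin{proof}
Gaussian concentration for $f_1$ and the boundedness of $f_2$ bound the sub-Gaussian norm by $C(L\sqrt h+M)\leq C\sqrt{hV}$. Write $f(\bx)=\varphi(\bz)$ with $\bz=\bSigma_S^{-1/2}\bx_S$. Then $P_vf(\bx)=\varphi_v(\bz):=\E\varphi(\bz+\sqrt v\bZ)$, where $\bZ\sim\mathcal{N}(\bm0,\bI_s)$. Let $Y=\varphi(\bz+\sqrt v\bZ)-\varphi_v(\bz)$. Differentiating the Gaussian density gives, for a unit vector $\bw$,
\begin{align*}
&\bw'\nabla\varphi_v=v^{-1/2}\E[Y\,\bw'\bZ], && \bw'(\nabla^2\varphi_v)\bw=v^{-1}\E[Y((\bw'\bZ)^2-1)],\\
&\partial_v\varphi_v=\tfrac12v^{-1}\E[Y(\norm{\bZ}^2-s)], && \bw'\partial_v\nabla\varphi_v=\tfrac12v^{-3/2}\E[Y\,\bw'\bZ(\norm{\bZ}^2-s-2)].
\end{align*}
The four polynomials in $\bZ$ have mean zero and variances $1$, $2$, $2s$ and $2s+4$. The bounds follow from the Cauchy--Schwarz inequality, $\E Y^2\leq ChV$ and $\|\bSigma_S^{-1/2}\|\leq C$.
\end{proof}

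Define $\delta_t^2=h(s+\log T)/t$ and
\begin{equation*}
\mathcal{X}_t=\left\{\bx:\ \norm{\bx_S}^2\leq C_0t(s+\log T),\ \ (\bgamma'\bx)^2\leq C_0\sigma^2t\log T\right\},
\end{equation*}
where $C_0$ is so large that $\Prob(\bx_t\notin\mathcal{X}_t)\leq T^{-2}$. For $t\in\cT$, condition \eqref{eq:growth} gives $\delta_t^2\leq(s+\log T)/\sqrt n\leq2$.

\begin{lemma}\label{lem:mean}
For each $t\in\cT$ there is a function $\bbeta_t$ such that
\begin{equation*}
\E\left(\tfrac12d_t^2\ba_t\bb_t'\mid\bx_t\right)=\bSigma\,\nabla m(\bx_t)\,\bbeta_t(\bx_t)'\,\bSigma .
\end{equation*}
Given $\bx_t$, the vectors $\ba_t$ and $\bb_t$ are independent, centred and Gaussian, with covariance matrices $\bSigma$ and $(1-h/t)\bSigma$. If $\bx\in\mathcal{X}_t$, then $\norm{\bbeta_t(\bx)-\nabla m(\bx)}\leq C\sqrt V\delta_t$ and, conditionally on $\bx_t=\bx$, $\norm{d_t}_{\psi_2}\leq C\sqrt V$.
\end{lemma}

\begin{proof}
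All expectations in this proof are conditional on $\bx_t=\bx$, and all sums run over $h<r\leq2h$. Write $d_t=y^+-y^-$ with $y^\pm=h^{-3/2}\sum_ry_{t\pm r}$. Let $\rho_r=r/t\leq1/2$ and $\bw_r=(1-\rho_r)\bx_t-\bx_{t-r}$, so that $\bb_t=\bw_h/\sqrt h$. The $\bw_r$ form a centred Gaussian bridge that is independent of $\bx_t$, and for $h \leq r \leq 2h$,
\begin{equation*}
\Cov(\bw_r)=r(1-\rho_r)\bSigma,\quad \Cov(\bw_h,\bw_r)=h(1-\rho_r)\bSigma,\quad \Cov(\bw_h,\bepsilon_{t-r})=-\tfrac ht\bSigma .
\end{equation*}
The pair $(y^+,\ba_t)$ is a function of $\bx_t$ and later shocks, whereas $(y^-,\bb_t)$ is $\cF_t$-measurable. The two pairs are therefore conditionally independent. Since $\E\ba_t=\E\bb_t=\bm0$, expanding the square gives
\begin{equation}\label{eq:factor}
\E\left(\tfrac12d_t^2\ba_t\bb_t'\right)=-\E(y^+\ba_t)\,\E(y^-\bb_t)'.
\end{equation}

If $(\ba,\bw)$ is centred Gaussian with $\Cov(\bw)=v\bSigma$ and $\Cov(\ba,\bw)=\kappa\bSigma$, then $\E(\ba\mid\bw)=\kappa\bw/v$, and hence $\E[f(\bx+\bw)\ba]=\kappa\bSigma\nabla P_vf(\bx)$. The terms $\eta(\bx_{t\pm r},U_{t\pm r})$ have mean zero given all regressors, and $\bepsilon_{t+r}$ is independent of $\ba_t$ for $r>h$. It follows that $\E(y^+\ba_t)=\bSigma\nabla m(\bx)$ and $\E(y^-\bb_t)=-\bSigma\bbeta_t(\bx)$, where
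\begin{equation*}
\bbeta_t(\bx)=\frac1h\sum_r(1-\rho_r)\big(\nabla P_{r(1-\rho_r)}f\big)\big((1-\rho_r)\bx\big)+\frac{\bgamma}{t}.
\end{equation*}
Together with \eqref{eq:factor}, this proves the identity.

Now let $\bx\in\mathcal{X}_t$. Passing from $(\bx,r)$ to $((1-\rho_r)\bx,r(1-\rho_r))$ moves the coordinates in $S$ by $\rho_r\norm{\bx_S}\leq C\sqrt h\,\delta_t$. It changes the variance parameter by $r\rho_r\leq4h^2/t$, within the interval $[h/2,2h]$. As $\sqrt s\,h/t\leq\delta_t$, Lemma \ref{lem:smoothing} shows that $P_rf$ changes by at most $C\sqrt{hV}\delta_t$ and its gradient by at most $C\sqrt V\delta_t$. Moreover, $\rho_r\leq2\delta_t$ and $\norm{\bgamma}/t\leq C\sigma/t\leq C\sqrt V\delta_t$. This proves the bound on $\bbeta_t-\nabla m$. Since $\E\bepsilon_{t-r}=\bx/t$, it also gives
\begin{equation*}
\abs{\E d_t}\leq C\sqrt V\delta_t+\frac{\abs{\bgamma'\bx}}{t\sqrt h}\leq C\sqrt V\delta_t\leq C\sqrt V .
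\end{equation*}
It remains to bound $y^\pm-\E y^\pm$. By Lemma \ref{lem:smoothing} and the triangle inequality, the terms involving $f$ contribute at most $C\sqrt V$ to its sub-Gaussian norm. The sum $h^{-3/2}\sum_r\bgamma'\bepsilon_{t\pm r}$ is Gaussian with variance at most $\sigma^2/h^2$, because conditioning on $\bx_t$ does not increase a Gaussian variance. The terms involving $\eta$ are independent given the regressors and contribute at most $C\sigma/h\leq C\sqrt V$.
\end{proof}

The last lemma is deterministic. Let $K=\lfloor1/\nu\rfloor+1$, so that $s<K\leq2/\nu$, and for a square matrix let $\norm{\bW}_{(K)}=\max_{\abs A\leq K}\norm{\bW_A}$. With $\be_j$ the $j$-th unit vector, define
\begin{equation*}
\bw_{j,A}=\frac{\bSigma_{A\cup\{j\}}^{-1}\be_j}{\big(\be_j'\bSigma_{A\cup\{j\}}^{-1}\be_j\big)^{1/2}},\qquad \bW_{I,A}=\sum_{j\in I}\bw_{j,A}\bw_{j,A}' .
\end{equation*}
Let $\mathcal{W}$ be the non-random family that consists of the following pairs $(\bW,k)$:
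\begin{itemize}
\item $(\bSigma_A^{-1},\abs A)$ for $\abs A\leq K$;
\item $(\bW_{I,A},\abs{A\triangle S})$ for $\abs A<K$ and $I\in\{S\setminus A,A\setminus S\}$;
\item $(\bW_{I,A},\abs A+\abs J)$ for $\abs A<K$, $J\subseteq S$ and $I\in\{J\setminus A,A\setminus J\}$.
\end{itemize}

\begin{lemma}\label{lem:search}
Let $\bB_0$ be an $(N\times T)$ matrix whose rows outside $S$ vanish, and let $\theta_j$ denote the squared norm of its $j$-th row. Suppose that the search is run on a symmetric matrix $\hat\bSigma$ and on $\hat\bG=\bSigma\bB_1\bB_2'\bSigma+\bXi$, where, for some constant $C_*$,
\begin{enumerate}[(a)]
\item $\norm{\bB_0}_F^2\leq C_*V$ and $\norm{\bB_i-\bB_0}_F^2\leq C_*V\nu$ for $i=1,2$;
\item $\|\hat\bSigma-\bSigma\|_{(K)}\leq C_*\sqrt\nu$ and $\norm{\bXi}_{(K)}\leq C_*V\sqrt\nu$;
\item $\abs{\tr(\bW\bXi)}\leq C_*V\nu k$ for all $(\bW,k)\in\mathcal{W}$.
\end{enumerate}
If $\nu$ is small enough, statements (i)--(iii) of Theorem \ref{thm:selection} hold for all $\lambda\geq C_1V\nu$. The constants here may also depend on $C_*$.
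\end{lemma}

\begin{proof}
\textit{Number of moves.} For $\abs A\leq K$, condition (b) places the eigenvalues of $\hat\bSigma_A$ in $[c_\sigma/2,2C_\sigma]$ and gives $\|\hat\bSigma_A^{-1}-\bSigma_A^{-1}\|\leq C\sqrt\nu$. By (a)--(c),
\begin{equation*}
Q(A)=\tr(\hat\bSigma_A^{-1}\bSigma\bB_1\bB_2'\bSigma)+\tr(\bSigma_A^{-1}\bXi)+\tr\big((\hat\bSigma_A^{-1}-\bSigma_A^{-1})\bXi\big)\leq CV+CV\nu\abs A .
\end{equation*}
After $i\leq K$ moves, the current set has at most $i$ elements. For large $C_1$ it satisfies $i\lambda/2\leq Q_\lambda(A)\leq CV$, and hence $i\leq1/\nu<K$. The search therefore stops after at most $1/\nu$ moves and examines only sets of size at most $K$.

\textit{Gain from one series.} Let $\abs A<K$, and define $\hat\bw_{j,A}$ as $\bw_{j,A}$ with $\hat\bSigma$ in place of $\bSigma$. The partitioned inverse formula gives
\begin{equation}\label{eq:gain}
\hat g_j:=Q(A\cup\{j\})-Q(A\setminus\{j\})=\hat\bw_{j,A}'\hat\bG\hat\bw_{j,A}.
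\end{equation}
Only the diagonals of $\hat\bG$ and $\hat\bSigma$ and their rows and columns in $A$ are needed in \eqref{eq:gain}. Updating these costs $O(NT)$ per move. Updating $\hat\bSigma_A^{-1}$ costs $O(K^2)=O(T)$, as does each of the $N$ gains. Since $K=O(\sqrt T)$, this completes the proof of (i).

Let $g_j=\norm{\bB_0'\bSigma\bw_{j,A}}^2$. The vectors $\bw_{j,A}$ and $\hat\bw_{j,A}$ are supported on $A\cup\{j\}$, have norm at most $C$, and differ by at most $C\sqrt\nu$. By (b), replacing one by the other changes the quadratic form in $\bXi$ by at most $CV\nu$. By (a), both $\bB_1'\bSigma\hat\bw_{j,A}$ and $\bB_2'\bSigma\hat\bw_{j,A}$ lie within $C\sqrt{V\nu}$ of $\bB_0'\bSigma\bw_{j,A}$. Their inner product thus differs from $g_j$ by at most $C\sqrt{g_jV\nu}+CV\nu$. Hence
\begin{equation}\label{eq:gain2}
\abs{\hat g_j-g_j-\bw_{j,A}'\bXi\bw_{j,A}}\leq\tfrac12g_j+CV\nu .
\end{equation}

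\textit{Gains and relevances.} Write $\theta(I)=\sum_{j\in I}\theta_j$, and let $\bB_{0,I}$ consist of the rows of $\bB_0$ in $I$. Fix $J\subseteq S$, and put $I=J\setminus A$ and $O=A^c\setminus J$. The Schur complement $\bGamma=\bSigma_{A^c}-\bSigma_{A^c,A}\bSigma_A^{-1}\bSigma_{A,A^c}$ has eigenvalues in $[c_\sigma,C_\sigma]$. For $j\notin A$, the vector $\bw_{j,A}'\bSigma\bB_0$ is row $j$ of $\bGamma\bB_{0,A^c}$, divided by $\varGamma_{jj}^{1/2}$. Therefore
\begin{equation}\label{eq:forward}
\sum_{j\in I}g_j\geq C_\sigma^{-1}\norm{\bGamma_I\bB_{0,I}+\bGamma_{I,O}\bB_{0,O}}_F^2\geq c\,\theta(I)-C\theta(J^c).
\end{equation}
For $j\in A$, the same vector is row $j$ of $\bB_{0,A}+\bSigma_A^{-1}\bSigma_{A,A^c}\bB_{0,A^c}$, divided by $(\bSigma_A^{-1})_{jj}^{1/2}$. Therefore
\begin{equation}\label{eq:backward}
\sum_{j\in A\setminus J}g_j\leq C\big(\theta(A\setminus J)+\theta(A^c)\big)= C\big(\theta(I)+\theta(J^c)\big).
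\end{equation}

\textit{The final set.} Take $A=\hat S$. The stopping rule gives $\hat g_j<3\lambda/2$ for $j\notin A$ and $\hat g_j>\lambda/2$ for $j\in A$. Sum \eqref{eq:gain2} over $I$ and over $A\setminus J$, and apply (c), \eqref{eq:forward} and \eqref{eq:backward}. This yields
\begin{equation*}
\theta(I)\leq C\big(\lambda\abs I+\theta(J^c)+V\nu k\big),\qquad \lambda\abs{A\setminus J}\leq C\big(\theta(I)+\theta(J^c)+V\nu k\big),
\end{equation*}
where we may take $k=\abs A+\abs J$ for any $J\subseteq S$, and $k=\abs{A\triangle S}$ for $J=S$. Combining the two inequalities and taking $C_1$ large, we obtain a constant $C'$ such that
\begin{equation}\label{eq:master}
\theta(J\setminus A)+\lambda\abs{A\setminus J}\leq C'\big(\lambda\abs{J\setminus A}+\theta(J^c)\big)+\tfrac12\lambda k .
\end{equation}

For (ii), take $J=\{j:\theta_j>\lambda\}$ and $k=\abs A+\abs J\leq\abs{A\setminus J}+2\abs J$. Then \eqref{eq:master} gives $\theta(A^c)+\lambda\abs A\leq C(\lambda\abs J+\theta(J^c))=C\sum_j\min(\theta_j,\lambda)$.

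For (iii), take $J=S$ and $k=\abs{A\triangle S}$. As $\theta(S^c)=0$, we find
\begin{equation*}
\theta(S\setminus A)+\tfrac12\lambda\abs{A\setminus S}\leq\big(C'+\tfrac12\big)\lambda\abs{S\setminus A}.
\end{equation*}
If $\theta_j\geq(C'+1)\lambda$ for all $j\in S$, both $S\setminus A$ and $A\setminus S$ must be empty.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:noREC}}]
A $\chi^2_s$ variable exceeds $2s$ with probability at most $e^{-s/11}$, and it falls below $s/2$ with at most the same probability. By a union bound, with the stated probability, for all $1 \leq t<r \leq T$,
\begin{equation*}
\norm{\bx_{t,S}-\bx_{r,S}}^2\leq2C_\sigma s(r-t)\leq\frac{4C_\sigma}{c_\sigma}\norm{\bx_{t,S'}-\bx_{r,S'}}^2 .
\end{equation*}
With $L'=2L\sqrt{C_\sigma/c_\sigma}$, the McShane extension $g(\bx)=\min_t\{f(\bx_t)+L'\norm{\bx_{S'}-\bx_{t,S'}}\}$ is $L'$-Lipschitz and agrees with $f$ on the sample.
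\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gram}}]
Let column $t$ of $\bB_-$ be $T^{-1/2}\bbeta_t(\bx_t)$ for $t\in\cT$, and zero otherwise. By Lemma \ref{lem:mean}, the decomposition holds with
\begin{equation*}
\bXi=\frac1{2T}\sum_{t\in\cT}\big(d_t^2\ba_t\bb_t'-\E(d_t^2\ba_t\bb_t'\mid\bx_t)\big).
\end{equation*}
By the same lemma, there is a constant $C_d$ such that $\Prob(d_t^2>C_dV\log T\mid\bx_t)\leq T^{-2}$ whenever $\bx_t\in\mathcal{X}_t$. Put $\mathcal{E}_t=\{\bx_t\in\mathcal{X}_t,\ d_t^2\leq C_dV\log T\}$ and $\mathcal{E}=\bigcap_{t\in\cT}\mathcal{E}_t$. Then $\Prob(\mathcal{E})\geq1-2/T$.

Lemma \ref{lem:smoothing} gives $\norm{\nabla m}^2\leq CV$, and hence $\norm{\bB}_F^2\leq CV$. At most $3T/\sqrt n$ dates lie outside $\cT$. Thus, on $\mathcal{E}$,
\begin{equation*}
\norm{\bB_--\bB}_F^2\leq\frac{CV}{\sqrt n}+\frac{CV}{T}\sum_{t\in\cT}\delta_t^2\leq CV\left(\frac1{\sqrt n}+\frac{(s+\log T)\log T}{n}\right)\leq CV\nu,
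\end{equation*}
where the last step uses $s+\log T\leq2/\nu$ and $\log T/n\leq\nu^2$. This proves (i).

For (ii), let $\norm{\bW}_F=1$ and put $\zeta_t=\frac12d_t^2\,\ba_t'\bW\bb_t\,1_{\mathcal{E}_t}$, which is local at $t$. Given $\bx_t$, the vectors $\ba_t$ and $\bb_t$ are independent and Gaussian. Integrating over $\ba_t$ and then over $\bb_t$ gives, for $q\geq2$,
\begin{equation*}
\E\big(\abs{\ba_t'\bW\bb_t}^q\mid\bx_t\big)^{1/q}\leq C\sqrt q\;\E\big(\norm{\bW\bb_t}^q\mid\bx_t\big)^{1/q}\leq Cq .
\end{equation*}
For $\bx_t\in\mathcal{X}_t$ we also have $\E(d_t^8\mid\bx_t)\leq CV^4$, while $\zeta_t=0$ otherwise. By the Cauchy--Schwarz inequality and $p^p\leq e^pp!$,
\begin{equation*}
\E(\abs{\zeta_t}^p\mid\bx_t)\leq(C_dV\log T)^{p-2}\,CV^2(Cp)^p\leq\tfrac12p!\,(CV^2)(CV\log T)^{p-2}.
\end{equation*}
Lemma \ref{lem:bernstein} therefore applies with $v=CV^2$ and $R=CV\log T$. For $\bx_t\in\mathcal{X}_t$, H\"older's inequality shows that the truncation changes the conditional mean by at most $CV(T^{-2})^{1/2}=CV/T$. On $\mathcal{E}$, the quantity $\tr(\bW'\bXi)$ hence differs from $T^{-1}\sum_{t \in \cT}(\zeta_t-\E(\zeta_t\mid\bx_t))$ by at most $CV/T\leq CV\sqrt{z/n}$, and (ii) follows.
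\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:selection}}]
We verify the conditions of Lemma \ref{lem:search} with $\bB_0=\bB_1=\bB$ and $\bB_2=\bB_-$. Condition (a) holds on $\mathcal{E}$ by Theorem \ref{thm:gram}(i).

For (b), take a $1/4$-net of the unit sphere of each coordinate subspace of dimension $\min(K,N)$. This gives at most $(81N)^K$ pairs of unit vectors $(\bv_1,\bv_2)$ such that $\norm{\bW}_{(K)}\leq2\max\abs{\bv_1'\bW\bv_2}$ for every matrix $\bW$. Apply Theorem \ref{thm:gram}(ii) to each $\bv_1\bv_2'$ with $z=4K\ell$. As $z/n\leq8\nu$ and $\nu\log^2T\leq1$, a union bound gives $\norm{\bXi}_{(K)}\leq CV\sqrt\nu$ with probability at least $1-C/T$. Next, apply Lemma \ref{lem:bernstein}, with $v$ and $R$ constant, to $(\bv_1'\ba_t)(\bv_2'\ba_t)$ and to $(\bv_1'\bb_t)(\bv_2'\bb_t)$. Since $1-\abs{\cT}/T\leq3\nu$, the same union bound gives
\begin{equation}\label{eq:cov}
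\|\hat\bSigma-\bSigma\|_{(K)}\leq C\sqrt\nu \qquad\text{and}\qquad \Big\|\frac1T\sum_{t\in\cT}\bb_t\bb_t'\Big\|_{(K)}\leq C
\end{equation}
with probability at least $1-C/T$. The second bound is used in the proof of Theorem \ref{thm:robust}.

For (c), we first show that $\norm{\bW}_F\leq C\sqrt k$ for all $(\bW,k)\in\mathcal{W}$. Each such $\bW$ has rank at most $k$, so it suffices to bound its spectral norm. This is immediate for $\bSigma_A^{-1}$. The vectors $\bw_{j,A}$ with $j\in A$ are distinct columns of $\bSigma_A^{-1}$, and those with $j\notin A$ are distinct columns of $\bI-\bSigma_A^{-1}\bSigma$, in each case multiplied by factors of at most $\sqrt{C_\sigma}$. Both matrices have spectral norm at most $C$, and hence so does $\bW_{I,A}$.

The pairs with $k=0$ have $\bW=\bm0$. For each $k\geq1$ there are at most $5(2N)^k$ pairs, and only values $k\leq K+s\leq3/\nu$ occur. Apply Theorem \ref{thm:gram}(ii) with $z=4k\ell$. Then $z\log^2T/n\leq12\nu\log^2T\leq12$, so the deviation is at most $CV\sqrt k\sqrt{k\ell/n}=CV\nu k$. The failure probabilities sum to at most $\sum_{k\geq1}10(2N)^k(NT)^{-4k}\leq C/T$. Lemma \ref{lem:search} now proves the theorem.

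In the setting of Remark \ref{rem:smooth}, $\norm{\nabla m-\nabla f}^2\leq2C_\sigma L_2^2sh\leq CV\nu$. Condition (a) then also holds for $\bB_0=T^{-1/2}(\nabla f(\bx_1),\ldots,\nabla f(\bx_T))$, which proves the claim made there. In the example of that remark, $L=T^{-1/2}$, $L_2=1/T$ and $1/T\leq V\leq2/T$, so that $L_2^2sh\leq Vs/n\leq V\nu$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:consistency}}]
For large $T$, both \eqref{eq:growth} and $\lambda\geq C_1V\nu$ hold. By Theorem \ref{thm:selection}(iii), $\Prob(\hat S\neq S)\leq C/T+\Prob(\min_{j\in S}\theta_j<C_2\lambda)\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We use bumps with random signs, as is customary in nonparametric testing \citep{Ingster2003}. All constants in this proof are absolute. For independent symmetric signs $\xi=(\xi_{\bm k})_{\bm k\in\mathbb{Z}^3}$, define
\begin{equation*}
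F_\xi(\bz)=\sum_{\bm k\in\mathbb{Z}^3}\xi_{\bm k}\max\Big\{60-\sum_{i=1}^3\abs{z_i-120k_i},\,0\Big\},\qquad\bz\in\mathbb{R}^3 .
\end{equation*}
Each bump is supported in its own cube of side $120$. We have $\abs{F_\xi}\leq60$, and all partial derivatives of $F_\xi$ are bounded by one. For $j\in\{s,\ldots,N\}$, let
\begin{equation*}
f_{j,\xi}(\bx)=\mu\sqrt h\,F_\xi\left(\frac{(x_1,x_2,x_j)}{\sqrt h}\right)+\mu\sum_{i=3}^{s-1}x_i,\qquad \mu^2=\min\left\{\frac{L^2}s,\frac{c_1\sigma^2\nu}{h^2}\right\},
\end{equation*}
where $c_1 \leq 1$ is chosen below. This function depends exactly on $S_j=\{1,\ldots,s-1,j\}$, and its Lipschitz constant is at most $\mu\sqrt s\leq L$. Draw $j$ uniformly, and write $\bz_t=(x_{1,t},x_{2,t},x_{j,t})/\sqrt h$.

We first show that $j$ cannot be recovered. Let $\Prob_j$ be the law of the data under $f_{j,\xi}$, averaged over $\xi$, and let $\Prob_0$ be their law when the bumps are omitted. Given the regressors, groups of observations in different cubes are independent under both laws. In a cube that contains $q$ of the points $\bz_t$, the bump adds $\pm\bv$ to the mean, with $\norm{\bv}^2\leq C\mu^2hq$. The likelihood ratio of this two-point mixture has second moment $\cosh(\norm{\bv}^2/\sigma^2)$ under $\Prob_0$. Its Kullback--Leibler divergence is therefore at most $\log\cosh(\norm{\bv}^2/\sigma^2)\leq\norm{\bv}^4/(2\sigma^4)$.

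The sum of $q^2$ over all cubes counts the ordered pairs of dates that share a cube. The points $\bz_t$ and $\bz_{t+r}$ share a cube with probability at most $\min\{1,C(h/r)^{3/2}\}$, so the expected number of such pairs is at most $CTh$. Hence
\begin{equation*}
\mathrm{KL}(\Prob_j,\Prob_0)\leq\frac{C\mu^4h^3T}{\sigma^4}\leq Cc_1^2\ell\leq2Cc_1^2\log N .
\end{equation*}
There are at least $N/2$ values of $j$. By Fano's inequality, for small $c_1$ and large $n_0$, every selector satisfies $\tilde S\neq S_j$ with probability at least $3/4$, on average over $j$ and $\xi$.

We next bound the relevances. For $3\leq i\leq s-1$ we have $\theta_i=\mu^2$. Let $E$ be the union of the balls of radius $5$ around the points $120\bm k+(10,10,10)$. Within distance less than $10$ of such a point, all three partial derivatives of $F_\xi$ equal $-\xi_{\bm k}$. An $\mathcal{N}(\bm0,v\bI_3)$ vector with $v\leq2$ has norm at least $5$ with probability at most $6/25$. Thus, if $\bz_t\in E$, then $\abs{\partial_im(\bx_t)}\geq\mu(1-12/25)\geq\mu/2$ for $i\in\{1,2,j\}$.

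Since $E$ is periodic and $\bz_t-\bz_{t-h}\sim\mathcal{N}(\bm0,\bI_3)$, there is a constant $p_0>0$ with $\Prob(\bz_t\in E\mid\cF_{t-h})\geq p_0$ for $t>h$. The differences $1\{\bz_t\in E\}-\Prob(\bz_t\in E\mid\cF_{t-h})$ are uncorrelated at lags of $h$ or more, so their sum has variance at most $2Th$. By Chebyshev's inequality, for large $n_0$, at least $p_0T/2$ of the $\bz_t$ lie in $E$ with probability at least $3/4$. In that case $\min_{i\in S_j}\theta_i\geq p_0\mu^2/8$.

The two events occur together with probability at least $1/2$ on average over $(j,\xi)$, and hence for some fixed $(j,\xi)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:independent}}]
Let $\Pi$ be a Poisson process of unit intensity on $\mathbb{R}^5$, and let $F(\bz)=\min\{\mathrm{dist}(\bz,\Pi),\rho\}$ for a constant $\rho>0$. Draw $S$ uniformly from the two sets $\{1,\ldots,5\}$ and $\{6,\ldots,10\}$, and put $f(\bx)=F(\bx_S)$. This function is $1$-Lipschitz and almost surely depends on all five coordinates. For $t\neq r$ and $R>0$,
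\begin{equation}\label{eq:collision}
\Prob\big(\norm{\bx_{t,S}-\bx_{r,S}}\leq R\big)\leq CR^5(t+r)^{-5/2},
\end{equation}
and the right-hand side is summable over all pairs. We can therefore fix $\rho$ so small that, with probability at least $0.9$, the points $\bx_{t,S}$ are pairwise more than $2\rho$ apart for both choices of $S$. Given such regressors, the $y_t$ depend on disjoint parts of $\Pi$. They are then i.i.d., with a law that does not depend on $S$. Every selector thus errs with probability at least $0.45$.

For $i\leq5$, the field $Y_i(\bz)=(\partial_iP_2F(\bz))^2$ is bounded and stationary, and by symmetry its mean $c_0$ does not depend on $i$. If $c_0$ were zero, $P_2F$ would be constant. Then $F$ would be constant, because Gaussian convolution is injective on bounded continuous functions. Hence $c_0>0$. Restricting the Gaussian kernel to a large ball changes $Y_i$ by a uniformly small amount and makes it finitely dependent. The covariance of $Y_i$ therefore tends to zero at large distances. Together with \eqref{eq:collision}, this shows that for $j\in S$ the variance of $\theta_j$ tends to zero, while its mean is $c_0$.

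For large $T$, the event $\{\tilde S\neq S,\ \min_{j\in S}\theta_j\geq c_0/2\}$ consequently has probability at least $1/3$ on average over $(S,\Pi)$, and hence for some fixed $f$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:robust}}]
The unobserved data $(\bx_t,f(\bx_t))$ satisfy Assumption \ref{ass:y} with $M=\sigma=0$. We work on the intersection of \eqref{eq:close} with the event constructed for these data in the proof of Theorem \ref{thm:selection}. A tilde marks the statistics computed from the observed data.

Put $\kappa=D\sqrt{K/h}$. As $K\leq2/\nu$, the condition on $D$ gives $\kappa\log T\leq2\nu$. Since $\abs{\tilde y_t-f(\bx_t)}\leq2L\sqrt KD$, we have, for every unit vector $\bv$ with at most $K$ non-zero entries,
\begin{equation*}
|\tilde d_t-d_t|\leq4L\kappa,\qquad \abs{\bv'(\tilde\ba_t-\ba_t)}\leq2\kappa,\qquad |\bv'(\tilde\bb_t-\bb_t)|\leq2\kappa .
\end{equation*}
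Using $d_t^2\leq CL^2\log T$, it follows for any two such vectors that
\begin{equation*}
\abs{\tilde d_t^2(\bv_1'\tilde\ba_t)(\bv_2'\tilde\bb_t)-d_t^2(\bv_1'\ba_t)(\bv_2'\bb_t)}\leq CL^2\kappa\log T\,\big(1+\abs{\bv_1'\ba_t}\big)\big(1+\abs{\bv_2'\bb_t}\big).
\end{equation*}
Averaging over $t$ and using the Cauchy--Schwarz inequality with \eqref{eq:cov} gives $\|\tilde\bG-\hat\bG\|_{(K)}\leq CV\nu$. In the same way, $\|\tilde\bSigma-\hat\bSigma\|_{(K)}\leq C\nu$.

For $(\bW,k)\in\mathcal{W}$, the matrix $\bW$ is a sum of at most $k$ matrices $\bw\bw'$, where $\bw$ has norm at most $C$ and at most $K$ non-zero entries. Conditions (b) and (c) of Lemma \ref{lem:search} therefore remain valid for $\tilde\bSigma$ and $\tilde\bXi=\bXi+\tilde\bG-\hat\bG$. Finally, Lemma \ref{lem:smoothing} gives $\norm{\nabla m(\tilde\bx_t)-\nabla m(\bx_t)}\leq CL\kappa$. Condition (a) thus holds with $\bB_1=\bB$, $\bB_2=\bB_-$ and $\bB_0=T^{-1/2}(\nabla m(\tilde\bx_1),\ldots,\nabla m(\tilde\bx_T))$, and Lemma \ref{lem:search} completes the proof.
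\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:linear}}]
The Beveridge--Nelson decomposition \citep{Phillips1992} reads
\begin{equation*}
\tilde\bx_t=\bPsi\sum_{i=1}^t\bm\xi_i+\bv_0-\bv_t,\qquad \bv_t=\sum_{i\geq0}\Big(\sum_{k>i}\bPsi_k\Big)\bm\xi_{t-i}.
\end{equation*}
Every entry of $\bv_t$ has sub-exponential norm at most $C$. By a union bound, $\max_{0\leq t\leq T}\norm{\bv_t}_\infty\leq C\ell$ and $\max_t\abs{\tilde u_t}\leq CL\ell$ with probability at least $1-C/T$.

We use the following result of \citet{KMT1976}. The partial sums $X_t$ of i.i.d.\ standardized variables with an exponential moment can be coupled with a standard Gaussian random walk $W_t$ so that $\Prob(\max_{t\leq T}\abs{X_t-W_t}>C\log T+z)\leq Ce^{-cz}$ for all $z>0$, with constants that depend only on their law. Apply this independently to the $N$ coordinates of $\sum_{i\leq t}\bm\xi_i$, on an enlarged probability space, and let $\bx_t$ be $\bPsi$ times the resulting Gaussian walk. Then $\bx_t$ satisfies Assumption \ref{ass:x}, and \eqref{eq:close} holds with $D=C\ell$ and $\pi=C/T$.

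For the stated $h$ we have $h\nu^3\geq C_3^{5/2}\ell^4\geq D^2\log^2T$ if $C_3$ is large. We also have $\nu\leq C\ell T^{-1/5}$, so that \eqref{eq:growth} and $h\leq T/16$ hold if $c$ is small. The claim follows from Theorem \ref{thm:robust}.
\end{proof}
\end{appendices}

\end{document}
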